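# Optimal Composition of Rényi Differential Privacy Curves and the Missing Factor in the Moments Accountant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments accountant adds the Rényi differential privacy (RDP) curves of $k$ mechanisms and converts the sum into an $(\epsilon,\delta)$ guarantee. We determine what is lost in the addition. For adaptively chosen mechanisms with given smooth curves, we find the optimal $\delta$ up to a constant factor. With identical curves, it beats the best possible conversion of the sum by a factor $k^{\theta/2}$, where $\theta\in(0,1]$ is computed from the curve and its first two derivatives. Every $\theta\in(0,1)$ occurs for concentrated differential privacy. With different curves, reordering the mechanisms can change $\delta$ by a power of $k$. For fixed $\delta$, we find the exact $\sqrt k$ term of the optimal $\epsilon$.

## 1 Introduction

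Differential privacy (DP; Dwork et al., 2006) limits how much one record can affect the output of an algorithm. Much of its usefulness comes from composition: guarantees for the steps of a computation give a guarantee for the whole, even when each step depends on earlier outputs.

Rényi differential privacy (Mironov, 2017) makes this bookkeeping simple. Each step has a curve $K_i$ that bounds the cumulant generating function (CGF) of its privacy loss, and the moments accountant (Abadi et al., 2016) reports
$$\delta_{\rm MA}(\epsilon)=\inf_{\lambda>0}\exp\Big(\sum_{i=1}^kK_i(\lambda)-\lambda\epsilon\Big).\tag{1}$$
The conversion from $\sum_iK_i$ to $(\epsilon,\delta)$ has since been sharpened, and Riess et al. (2026) proved that its final form cannot be improved.

However, the *analytical* moments accountant of Wang, Balle and Kasiviswanathan (2018) holds more than the sum. It stores a dictionary of the individual curves and their multiplicities, and adds them only when queried. It also discards the sequence in which they arrived. This design raises two questions. How much more privacy do the individual curves certify than their sum? And does the sequence matter?

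We answer both as follows.

**(i)** We give an optimal composition theorem for RDP curves (Theorem 3). If the accountant selects the order $\lambda$, the best valid $\delta$ is, up to a constant factor,
$$\delta_{\rm MA}\cdot\exp\Big(-\frac12\sum_{i=1}^k\frac{V_i(\lambda)}{K_i''(\lambda)+\dots+K_k''(\lambda)}\Big).$$
Here $V_i$ is the second derivative of the curve of the one-bit mechanism tangent to $K_i$. For identical curves the new factor has order $k^{-\theta/2}$, where $\theta=V/K''$.

**(ii)** No conversion of the summed curve gains more than a constant over (1), while non-adaptive composition gains $k^{-1/2}$. So both summation and adaptivity can cost a power of $k$.

**(iii)** The sequence matters by polynomial factors. Up to a constant, the most private schedule runs the mechanisms in increasing order of $\theta$.

**(iv)** For fixed $\delta$ and identical curves, we determine the optimal $\epsilon$ up to $o(\sqrt k)$ (Theorem 5). It improves on every conversion of the sum by $\Theta(\sqrt k)$.

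The results are asymptotic in $k$, with the per-round curves held fixed. The exponent in (i) and the constant in (iv) are exact. We do not determine the constant factor in (i).

## 2 Background and Related Work

**Privacy loss and RDP curves.** For neighboring datasets $X,X'$, let $P=\mathcal M(X)$ and $Q=\mathcal M(X')$. The privacy loss is $Z=\log(dP/dQ)$, distributed under $P$. The least $\delta$ for which $\mathcal M$ is $(\epsilon,\delta)$-DP is the supremum of $\mathbb E(1-e^{\epsilon-Z})_+$ over ordered neighboring pairs.

We say that $\mathcal M$ *obeys* a curve $K:(0,\infty)\to[0,\infty)$ if $\log\mathbb Ee^{sZ}\le K(s)$ for all such pairs and all $s>0$. This means $(s+1,K(s)/s)$-RDP for every $s$, and we call $s$ the order. For example, $\rho$-zCDP (Bun and Steinke, 2016) is the curve $\rho s(s+1)$.

**Definition 1.** A *loss* is a real random variable $Z$ with $\mathbb Ee^{-Z}=1$. It is *admissible* for $K$ if
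$$\mathbb Ee^{sZ}\le e^{K(s)}\quad\text{and}\quad\mathbb Ee^{-(1+s)Z}\le e^{K(s)}\qquad\text{for all }s>0.$$
The curve $K$ is *tight* if for every $s>0$ some admissible $Z$ has $\log\mathbb Ee^{sZ}=K(s)$.

The second inequality is the first with $P$ and $Q$ exchanged, so a mechanism obeying $K$ has admissible losses. Conversely, suppose that an admissible $Z$ has law $P$. The mechanism that samples from $P$ or from $e^{-z}P(dz)$, according to whether the first record takes a specified value, obeys $K$ and has loss $Z$.

Each exponential moment is bounded uniformly over admissible laws. These laws therefore form a weakly compact set, on which $\mathbb Ef(Z)$ is continuous for every continuous $f$ of at most exponential growth. In particular, the exact curve of a mechanism is tight. Any other bound can be replaced by the tight curve $\max_Z\log\mathbb Ee^{sZ}$ without changing the admissible set, so assuming tightness loses nothing.

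**Three composition problems.** Given $K_1,\dots,K_k$ and $\epsilon$, we consider the least $\delta$ that is valid for each of three classes:

- $\delta_{\rm sum}$, for all mechanisms obeying $K_1+\dots+K_k$;
- $\delta_{\rm ad}$, for all adaptive compositions whose $i$th mechanism obeys $K_i$ for every value of the earlier outputs;
- $\delta_{\rm na}$, for all such compositions whose mechanisms are fixed in advance.

RDP composition and Markov's inequality give $\delta_{\rm na}\le\delta_{\rm ad}\le\delta_{\rm sum}\le\delta_{\rm MA}$. An accountant that is told only the curves should ideally report $\delta_{\rm ad}$.

**Conversion and optimal composition.** Balle et al. (2020), Asoodeh et al. (2021), Zhu et al. (2022) and Riess et al. (2026) study the conversion of one RDP guarantee. Their work identifies $\delta_{\rm sum}$, with Bernoulli pairs as the extremal examples.

Composition is understood exactly for $(\epsilon,\delta)$-DP (Kairouz et al., 2015) and $f$-DP (Dong et al., 2022). In these classes a single pair of distributions dominates all others, so neither adaptivity nor the schedule matters. For a fixed pair, the correction to (1) is the $k^{-1/2}$ of Bahadur and Rao (1960), which also appears in the saddle-point accountant of Alghamdi et al. (2023). For bounded-range mechanisms, Dong et al. (2020) showed that adaptivity matters. Cesar and Rogers (2021) showed that their ordering among pure DP mechanisms matters too.

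**Other related work.** A martingale with controlled variance can hit a bounded window with probability much larger than $k^{-1/2}$ (Gurel-Gurevich et al., 2014). Armstrong and Zeitouni (2016), building on Armstrong and Trokhimtchouk (2010), identify the exponent as a nonlinear eigenvalue. We borrow their method of comparison with a perturbed test function. In their problem, half the ratio of the extreme variances is a lower bound for the exponent, and is strict unless those variances coincide. In ours the mean can also be controlled, at a price, and a ratio of this kind is exact.

Our lower bound uses state-dependent tilting, as in importance sampling (Dupuis and Wang, 2004). The limit law in Theorem 5 is Peng's (2019) $G$-normal law, and the strategy attaining it is the timid/bold play used in channel coding by Wagner et al. (2020).

## 3 Our Results

We first state the composition theorem and then prove that it is attained. Section 3.3 treats fixed $\delta$. The remaining proofs are in the appendices.

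### 3.1 The "Missing Factor" for RDP Composition

A *bit* is a loss with two values $a>0>-b$. The condition $\mathbb Ee^{-Z}=1$ determines $p=\Pr[Z=a]$, and the CGF is
$$B_{a,b}(s)=\log\big(pe^{as}+(1-p)e^{-bs}\big),\qquad p=\frac{e^b-1}{e^b-e^{-a}}.$$
Randomized response is the case $a=b$. The following lemma comes from classical Markov–Krein moment theory.

**Lemma 2 (Supporting bits).** Let $\lambda>0$.

(a) Let $Z\not\equiv0$ be a loss with all exponential moments finite. There is a unique bit whose CGF $B$ has the same value and derivative at $\lambda$ as the CGF of $Z$. It satisfies $B(s)\le\log\mathbb Ee^{sZ}$ for all $s>0$ and all $s<-1$.

(b) Let $K$ be tight, nonzero and $C^2$ near $\lambda$. There is a unique bit with $B(\lambda)=K(\lambda)$ and $B'(\lambda)=K'(\lambda)$. It is admissible for $K$, and $(a,b)$ is a $C^1$ function of $\lambda$.

We call the bit in (b) the *supporting bit* of $K$ at $\lambda$, and define
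$$V(\lambda)=B''(\lambda)=\big(a-K'(\lambda)\big)\big(b+K'(\lambda)\big),\qquad\theta(\lambda)=\frac{V(\lambda)}{K''(\lambda)}.$$
Since $B$ touches $K$ from below, $0<\theta\le1$. In particular, a convex curve need not be the exact curve of any mechanism, contrary to a side remark of Riess et al. (2026, Section 2.1).

**Theorem 3 (Optimal composition of RDP curves).** Fix a compact interval $I\subset(0,\infty)$ and a finite family of tight nonzero curves that are $C^3$ on a neighborhood of $I$. Let $K_1,\dots,K_k$ be any sequence from the family. Let $\lambda\in I$ and $\epsilon=\sum_iK_i'(\lambda)$, so that $\lambda$ is the minimizer in (1). For $k\ge k_0$,
$$\delta_{\rm ad}(\epsilon)\asymp\delta_{\rm MA}(\epsilon)\,\exp\Big(-\frac12\sum_{i=1}^k\frac{V_i(\lambda)}{K_i''(\lambda)+\dots+K_k''(\lambda)}\Big),\tag{2}$$
whereas
$$\delta_{\rm sum}(\epsilon)\asymp\delta_{\rm MA}(\epsilon),\qquad\delta_{\rm na}(\epsilon)\asymp k^{-1/2}\,\delta_{\rm MA}(\epsilon).\tag{3}$$
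The threshold $k_0$ and the constants implied by $\asymp$ depend only on $I$ and the family.

**Identical curves.** The sum in (2) is then $\theta(1+\frac12+\dots+\frac1k)$, so
$$\delta_{\rm ad}\asymp k^{-\theta(\lambda)/2}\,\delta_{\rm MA}.$$

**The schedule.** Put $\Sigma_i=\sum_{l\ge i}K_l''(\lambda)$, and let $\vartheta(u)=\theta_i(\lambda)$ for $\Sigma_{i+1}\le u<\Sigma_i$. Comparing term by term, with errors $O(\Sigma_i^{-2})$, shows that the sum in (2) is
$$\int_0^{\Sigma_1}\frac{\vartheta(u)}{1+u}\,du+O(1).$$
The weight is largest on the last rounds. By rearrangement, running the mechanisms in increasing order of $\theta_i(\lambda)$ is best, and decreasing order is worst. If $k$ rounds of one type are followed by $k$ rounds of another, the exponent is that of the second type alone. So even the full dictionary of curves and counts determines $\delta_{\rm ad}$ only up to a power of $k$.

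**Dominating pairs.** One could instead convert each round into a dominating pair and compose these pairs exactly. For identical curves with $\theta<1$, this loses an exponential factor. Indeed, a pair dominating all mechanisms that obey $K$ has CGF $\tilde K\ge K$. If $\tilde K(\lambda)=K(\lambda)$, then tilting at $\lambda$ and the Kolmogorov–Rogozin inequality would give $\delta_{\rm ad}=O(k^{-1/2})\delta_{\rm MA}$, contradicting (2). Hence $\tilde K(\lambda)>K(\lambda)$, and the pair's Cramér rate at $K'(\lambda)$ is strictly smaller than the rate in (1). Bok (2026) exhibits a related advantage of Rényi accounting for fixed-size minibatches.

**Proof idea.** After tilting by $e^{\lambda Z}$, the ratio $\delta/\delta_{\rm MA}$ is essentially the mass of paths whose total loss ends just above $\epsilon$. Independent losses spread over a range of width $\sqrt k$. An adaptive analyst can steer toward the target by playing, in each round, the supporting bit at the order best suited to the remaining distance. The first-order costs of steering telescope. What remains is each round's variance $V_i$ divided by twice the total curvature of the rounds left to correct it. No analyst does better, because among losses that attain $K_i(\lambda)$ the supporting bit has the least tilted variance.

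**Notation for the proofs.** We number rounds *backwards*, so that round $j$ is played when $j$ rounds remain. Write $m_j=K_j'(\lambda)$, $\sigma_j^2=K_j''(\lambda)$, $V_j=V_j(\lambda)$, and
$$T_j=\sum_{i\le j}\sigma_i^2\asymp j,\qquad A_j=\exp\Big(-\frac12\sum_{i\le j}\frac{V_i}{T_i}\Big).$$
For $|t|$ at most a small constant $t_0$, set
$$\kappa_j(t)=K_j(\lambda+t)-K_j(\lambda)-m_jt=\tfrac12\sigma_j^2t^2+O(|t|^3).$$
Let $D_j(x)$ be the supremum of $\mathbb E(1-e^{x-S})_+$, where $S$ is the total loss of an adaptive composition of rounds $j,\dots,1$. Define
$$G_j(y)=D_j(x)\exp\Big(\lambda x-\sum_{i\le j}K_i(\lambda)\Big),\qquad x=y+\sum_{i\le j}m_i.$$
Then $G_0(y)=e^{\lambda y}(1-e^y)_+$, and (2) says that $G_k(0)\asymp A_k$. Constants $c,C>0$ depend only on $I$ and the family, and may change from line to line.

### 3.2 A Lower Bound for Adaptive Composition

The worst case is attained, up to a constant, by mechanisms that release one bit each.

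**Proposition 4.** In the setting of Theorem 3, $G_k(0)\ge cA_k$.

*Proof.* Let $Z_j$ be the loss in round $j$, and put
$$W_j=Z_j-m_j,\qquad y_k=0,\qquad y_{j-1}=y_j-W_j,\qquad t_j=y_j/T_j.$$
Thus $y_0$ is $\epsilon$ minus the total loss. We will fix a small $t_*>0$ and then a large integer $J$.

*The strategy.* While $j>J$ and $|t_j|\le t_*$, solve $\kappa_j'(s_j)=\sigma_j^2t_j$ and play the supporting bit of $K_j$ at $\lambda+s_j$. For small $t_*$ the solution exists and $s_j=t_j+O(t_j^2)$. In the last $J$ rounds, play the supporting bits at $\lambda$.

If $|t_j|>t_*$ for some $j\ge J$, call the run failed. We count no contribution from failed runs, and we stop all processes and sums below at the time of failure.

*Change of measure.* Let $\tilde{\mathbb P}$ be the law under which each bit is exponentially tilted by the order at which it supports its curve. The normalizing constant in round $j>J$ is exactly $e^{K_j(\lambda+s_j)}$. Therefore
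$$G_k(0)\ge\tilde{\mathbb E}\Big[G_0(y_0)\exp\Big(\sum_{j>J}\big(\kappa_j(s_j)-s_jW_j\big)\Big);\ \text{no failure}\Big].\tag{4}$$
Under $\tilde{\mathbb P}$, the variable $\xi_j=W_j-\sigma_j^2t_j$ has conditional mean zero. By Lemma 2(b), it is bounded and has conditional variance $V_j(\lambda+s_j)=V_j+O(|t_j|)$. Also,
$$t_{j-1}=t_j-\xi_j/T_{j-1}.\tag{5}$$
So $t_k,t_{k-1},\dots,t_J$ is a martingale started at $0$, with an increment of size $O(1/j)$ in round $j$. Azuma's inequality gives
$$\tilde{\mathbb E}|t_j|^q\le Cj^{-q/2}\qquad(q=1,2,3,4),\tag{6}$$
with $C$ independent of $J$. By Doob's inequality, failure has probability at most $C/(Jt_*^2)$. Choose $J$ to make this at most $1/4$.

*The cost of steering.* Taylor expansion gives
$$\kappa_j(s_j)-s_jW_j=-s_j\xi_j-\tfrac12\sigma_j^2t_j^2+O(|t_j|^3).$$
Using the square of (5), we rewrite this as
$$\kappa_j(s_j)-s_jW_j=\frac{T_{j-1}t_{j-1}^2-T_jt_j^2}{2}-\frac{V_j}{2T_j}+r_j,$$
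where
$$r_j=\frac{V_j}{2T_j}-\frac{\xi_j^2}{2T_{j-1}}+(t_j-s_j)\xi_j+O(|t_j|^3).$$
The first terms telescope to $T_Jt_J^2/2\ge0$. Each $r_j$ is a martingale difference of size $O(1/j+t_j^2)$, plus a term of size $O(j^{-2}+|t_j|/j+|t_j|^3)$. By (6), the former have summable variances and the latter have summable expectations. Hence $\tilde{\mathbb E}|\sum_{j>J}r_j|\le C$.

By Markov's inequality, with probability at least $1/2$ the run does not fail and the exponential in (4) is at least $cA_k$.

*The last rounds.* Let $a_j>m_j$ be the upper value of the supporting bit of $K_j$ at $\lambda$. We may take $t_*$ so small that $t_*\sigma_j^2\le(a_j-m_j)/2$ throughout the family and $I$. Conditionally on the past, with probability at least $c^J$ all of the last $J$ bits take their upper values. Since $|y_J|\le t_*T_J$, this places $y_0$ in a fixed compact subset of $(-\infty,0)$, where $G_0\ge c$. Substituting in (4) completes the proof. ∎

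### 3.3 Accounting at a Fixed $\delta$

In Theorem 3, $\delta$ is exponentially small in $k$. When $\delta$ is fixed, the selected order tends to zero and we obtain exact constants. No smoothness assumption is needed. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.** Let $K_1=\dots=K_k=K$ be tight and nonzero. There are $\mu,\sigma_+>0$ with $K(s)=\mu s+\frac12\sigma_+^2s^2+o(s^2)$ as $s\downarrow0$. Define $r>0$ by $r\tanh(r/2)=\mu$, and put $\sigma_-=\sqrt{r^2-\mu^2}$. Then $0<\sigma_-\le\sigma_+$, and for every $x>0$, as $k\to\infty$,
$$\delta_{\rm ad}(k\mu+x\sqrt k)\to\frac{2\sigma_+}{\sigma_++\sigma_-}\,\Phi\Big(-\frac x{\sigma_+}\Big),\qquad\delta_{\rm sum}(k\mu+x\sqrt k)\to e^{-x^2/(2\sigma_+^2)}.$$

For fixed $\delta<1/2$, the optimal guarantee is therefore
$$\epsilon=k\mu+\sigma_+\sqrt k\;\Phi^{-1}\Big(1-\frac{\sigma_++\sigma_-}{2\sigma_+}\,\delta\Big)+o(\sqrt k).$$
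The best conversion of the sum has $\sqrt{2\log(1/\delta)}$ in place of the normal quantile.

For $\rho$-zCDP, $\mu=\rho$ and $\sigma_+^2=2\rho$, and composing Gaussian mechanisms gives the limit $\Phi(-x/\sigma_+)$. In this regime, knowing only that every round is $\rho$-zCDP costs less than a factor of two in $\delta$, compared with knowing that every round is Gaussian.

## 4 Examples and Discussion

Computing $\theta$ requires solving two equations for $(a,b)$. There are also closed-form estimates.

**Proposition 6.** With $K=K(\lambda)$ and $m=K'(\lambda)$,
$$\frac{m^2}{e^K-1}-(1-e^{-K})\Big(\frac1{\lambda^2}+\frac1{(\lambda+1)^2}\Big)\ \le\ V(\lambda)\ \le\ \frac{(m+1/\lambda)^2}{e^K-1}.$$

**Pure DP.** A mechanism obeys $B_{r,r}$ exactly when it is $(r,0)$-DP. This curve supports itself, so $\theta=1$, in agreement with Kairouz et al. (2015).

**Concentrated DP.** Let $K(s)=\rho s(s+1)$ and fix $\lambda$. The third derivative of $K-B_{a,b}$ has just one real zero, which is simple. So $K-B_{a,b}$ has at most four zeros, counted with multiplicity. For the supporting bit these are $-1$, $0$ and a double zero at $\lambda$. Hence $\theta<1$, and adaptivity has a polynomial cost for every $\rho$ and $\lambda$.

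Proposition 6 gives $V\ge(2-o(1))\rho$ as $\rho\to0$, and $V\to0$ as $\rho\to\infty$. Since $\theta=V/(2\rho)$ is continuous in $\rho$, it takes every value in $(0,1)$.

For $\rho=1/2$ and $\lambda=1$, solving numerically gives $a\approx1.867$, $b\approx0.377$ and $\theta\approx0.69$. At this order the comparison is as follows.

| Class of mechanisms | Order of $\delta/\delta_{\rm MA}$ |
|---|---|
| Only the summed curve is known | $1$ |
| $k$ adaptive zCDP rounds | $k^{-\theta/2}\approx k^{-0.345}$ |
| $k$ non-adaptive zCDP rounds | $k^{-1/2}$ |
| Adaptive: $k$ pure DP rounds, then $k$ zCDP rounds | $k^{-\theta/2}$ |
| Adaptive: $k$ zCDP rounds, then $k$ pure DP rounds | $k^{-1/2}$ |

The last two rows have the same dictionary, the same $\epsilon$ and the same $\delta_{\rm MA}$.

**Subsampled Gaussian mechanism.** Let $P,Q$ be distinct Gaussians of equal variance, and let
$$K_\gamma(s)=\log\mathbb E_Q\big(1-\gamma+\gamma\,dP/dQ\big)^{s+1}.$$
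This is the lower-bound curve of Wang et al. (2018). It is tight, because the reverse divergence is no larger (Mironov et al., 2019).

As $\gamma\to0$, dominated convergence shows that $K_\gamma/\gamma^2$ tends to $\frac12\chi^2(P\|Q)\,s(s+1)$, along with its first two derivatives. Proposition 6 then gives $\theta\to1$ at each fixed order. For small sampling rates, the per-round curves alone certify almost the full exponent $1/2$.

## 5 Conclusion

Adding RDP curves preserves the exponential rate of $\delta$ but discards a polynomial factor that no later conversion can recover. That factor is determined by comparing each curve with its supporting bit, and it depends most on the final rounds.

It remains open to find the leading constant in (2), to treat orders at which a curve is not smooth, and to obtain bounds that are uniform when the per-round curves shrink with $k$.

## A Properties of Supporting Bits

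We use three classical facts.

- **(F1)** A nonzero function $\sum_iP_i(z)e^{c_iz}$, with real polynomials $P_i$ and distinct real $c_i$, has at most $\sum_i(\deg P_i+1)-1$ real zeros, counted with multiplicity. This follows from Rolle's theorem.
- **(F2)** The expectations of finitely many integrable functions can be matched by a finitely supported law (Richter, 1957).
- **(F3)** Suppose that every nontrivial combination of four continuous functions on a compact interval has at most three zeros. For any finite positive measure with at least two interior support points, some positive measure with exactly two atoms gives these functions the same integrals. This is the lower principal representation (Karlin and Studden, 1966, Chapter II, §§2–3).

Let $\mathcal U=\operatorname{span}\{e^{-z},1,e^{\lambda z},ze^{\lambda z}\}$. By (F1), its nonzero members have at most three zeros.

**Lemma 7.** Let $a,b>0$. Let $f(z)=(z-m)^2e^{\lambda z}$ for some $m\in\mathbb R$, or $f(z)=e^{sz}$ with $s>0$ or $s<-1$. There is $u\in\mathcal U$ with $u\le f$ on $\mathbb R$ and equality at $a$ and $-b$.

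*Proof.* The case $s=\lambda$ is trivial. Otherwise, let $u$ match $f$ and $f'$ at both points. This linear system is nonsingular by (F1). Put $g(x)=x\,(f-u)(\log x)$.

Differentiation gives $g''(x)=x^{\lambda-1}\psi(\log x)$. Up to an affine function, $\psi(z)$ equals $\lambda(\lambda+1)z^2$ or $s(s+1)e^{(s-\lambda)z}$, so $\psi$ is strictly convex. By Rolle's theorem, $g''$ has two zeros strictly between the double zeros $e^{-b}$ and $e^a$ of $g$.

Thus $g$ is convex, then concave, then convex. It is nonnegative on each convex piece, because each contains a double zero. It is then nonnegative at both ends of the concave piece, and hence on that piece too. ∎

**Proof of Lemma 2.** (a) By (F2), a finitely supported law matches $Z$ on $\mathcal U$. It has at least two atoms, since $\mathbb Ee^{-Z}=1<\mathbb Ee^{\lambda Z}$. Apply (F3) on an interval containing these atoms in its interior. This gives a two-valued $Z_0$ that matches $Z$ on $\mathcal U$. Since $\mathbb Ee^{-Z_0}=1$, it is a bit, and its CGF has the required value and derivative.

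For $f(z)=e^{sz}$, Lemma 7 gives
$$\mathbb Ef(Z)\ge\mathbb Eu(Z)=\mathbb Eu(Z_0)=\mathbb Ef(Z_0).$$
If two bits have the same value and derivative at $\lambda$, the difference of their moment generating functions vanishes at $-1$, at $0$ and doubly at $\lambda$. It has at most four terms, so it is zero by (F1). This proves uniqueness.

(b) Apply (a) to an admissible loss that attains $K(\lambda)>0$. The resulting bit is admissible, and its CGF touches $K$ from below at $\lambda$, so it is tangent there.

For smoothness, differentiate $e^{B_{a,b}(s)}$ in a direction $(\dot a,\dot b)$. The result is
$$(\dot p+p\dot as)e^{as}-(\dot p+(1-p)\dot bs)e^{-bs},$$
which vanishes at $s=-1$ and $s=0$. If it also vanishes doubly at $\lambda$, then (F1) forces $\dot a=\dot b=0$. So the map $(a,b)\mapsto(B(\lambda),B'(\lambda))$ has a nonsingular Jacobian. By the implicit function theorem and uniqueness, $(a,b)$ depends smoothly on $(\lambda,K(\lambda),K'(\lambda))$. ∎

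**Proof of Proposition 6.** For any bit and any $s>0$, write $B=B(s)$, $m=B'(s)$ and $\pi=pe^{as-B}$. Then $1-\pi\le e^{-bs-B}$ and $\pi(a-m)=(1-\pi)(m+b)$. Consequently,
$$0<a-m\le\frac{(m+b)e^{-bs}}{e^B-1}\le\frac{m+1/s}{e^B-1},\qquad p\ge(1-e^{-B})\,e^{B-sa}.\tag{7}$$
The upper bound follows at $s=\lambda$ from $V=(a-m)(m+b)$ and $(m+b)e^{-bs/2}\le m+1/s$.

For the lower bound, average the identity
$$x^{s+1}-1-(s+1)(x-1)=s(s+1)\int_1^x(x-u)u^{s-1}\,du$$
over $x=dP/dQ$ under $Q$, where $(P,Q)$ is the pair defining the bit. This writes $(e^{B(s)}-1)/(s(s+1))$ as a positive mixture of exponentials in $s$, so it is log-convex (see also Simić, 2007). The stated bound says exactly that its second logarithmic derivative at $\lambda$ is nonnegative. ∎

## B Proofs and Missing Details from Section 3.1

### B.1 Nearly Extremal Losses Have Variance Nearly $V$ or More

For a loss $Z$ admissible for $K_j$, put $W=Z-m_j$ and
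$$\nu[f(W)]=\mathbb E\big[e^{\lambda Z-K_j(\lambda)}f(W)\big].$$
Admissibility gives $\nu[e^{|W|}]\le C$. It also gives, for $|t|\le t_0$,
$$\Delta_t:=1-\nu\big[e^{tW-\kappa_j(t)}\big]\in[0,1].$$

**Lemma 8.** We have $|\nu[W]|\le C\sqrt{\Delta_0}$ and $\nu[W^2]\ge V_j-C\sqrt{\Delta_0}$.

*Proof.* For $|t|\le t_0$,
$$1-\Delta_0+t\,\nu[W]\le\nu[e^{tW}]\le1+Ct^2.$$
Take $t=\pm t_0\sqrt{\Delta_0}$, or let $t\to0$ if $\Delta_0=0$. This proves the first bound.

Next, apply Lemma 7 at the two values of the supporting bit:
$$(z-m_j)^2e^{\lambda z}\ge\big(c_1+c_2(z-m_j)\big)e^{\lambda z}+c_3+c_4e^{-z}.$$
The coefficients solve a nonsingular linear system that is continuous in $\lambda$, so they are bounded on $I$. Take expectations under $Z$, subtract the corresponding equality for the supporting bit, and divide by $e^{K_j(\lambda)}$. The terms in $c_3$ and $c_4$ cancel, leaving
$$\nu[W^2]-V_j\ge-c_1\Delta_0+c_2\,\nu[W].\qquad∎$$

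### B.2 The Upper Bound in (2)

Each $D_j$ is monotone, hence measurable. Conditioning on the first output gives
$$G_j(y)\le\sup_Z\ \nu\big[G_{j-1}(y-W)\big],\tag{8}$$
where $Z$ ranges over losses admissible for $K_j$. The bound (1) at order $\lambda+t$ gives
$$G_j(y)\le\exp\big(-ty+\tfrac12T_jt^2+Cj|t|^3\big)\qquad(|t|\le t_0).\tag{9}$$

Define
$$v_j=T_j+j^{3/4},\qquad\tau_j=j^{-1/3},\qquad H_j(y)=\max_{|t|\le2\tau_j}\big(ty-\tfrac12v_jt^2\big).$$
We prove by induction, starting from a large constant $J$, that
$$G_j(y)\le C_jA_je^{-H_j(y)}\quad\text{for all }y,\tag{10}$$
where $(C_j)$ is nondecreasing and bounded. Since $H_k(0)=0$, this gives $G_k(0)\le CA_k$.

**Base case and large $|y|$.** Use (9) with the $t$ that attains $H_j(y)$. Since $j|t|^3\le8$,
$$G_j(y)\le C\exp\big(-H_j(y)-\tfrac12j^{3/4}t^2\big).$$
This proves (10) at $j=J$ if $C_J$ is large.

If $|y|>\tau_jv_j$, then $|t|\ge\tau_j$, so the last term contributes a factor at most $e^{-j^{1/12}/2}$. On the other hand, $V_i\le\sigma_i^2$ implies $A_j\ge cj^{-1/2}$. So for large $C_J$, (10) holds in this range of $y$ for every $j\ge J$.

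**Small $|y|$.** Let $j>J$ and $|y|\le\tau_jv_j$. Put $t=y/v_j$, $v=v_{j-1}$ and $d=v_j-v$. For $|h|\le\tau_j$, the value $t+h$ is allowed in the definition of $H_{j-1}$. Hence, for every $w$,
$$H_{j-1}(y-w)\ge H_j(y)+\tfrac12dt^2-tw+h(dt-w)-\tfrac12vh^2.$$
Since $d\ge\sigma_j^2+\frac34j^{-1/4}$ and $|t|\le j^{-1/3}$, we have $\frac12dt^2\ge\kappa_j(t)$ when $J$ is large.

Choose $h=(dt-w)/v$ if $|w|\le\sqrt j$, and $h=0$ otherwise. This is allowed because $|h|\le Cj^{-1/2}\le\tau_j$. We obtain
$$H_j(y)-H_{j-1}(y-w)\le tw-\kappa_j(t)-\frac{(w-dt)^2}{2v}\,\mathbf 1\{|w|\le\sqrt j\}.$$
Exponentiate and integrate against $\nu$, using $e^{-x}\le1-x+x^2/2$ for $x\ge0$. The bound $\nu[e^{|W|}]\le C$ controls the truncation and all error terms, and yields
$$\nu\big[e^{H_j(y)-H_{j-1}(y-W)}\big]\le1-\Delta_t-\frac{\nu[W^2]}{2v}+C\Big(\frac{|t|}j+\frac1{j^2}\Big).\tag{11}$$

The same bound gives $\Delta_0\le\Delta_t+C|t|$. By Lemma 8,
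$$\nu[W^2]\ge V_j-C\sqrt{\Delta_t}-Cj^{-1/6}.$$
Also $1/v=1/T_j+O(j^{-5/4})$, and $-\Delta_t+C\sqrt{\Delta_t}/j\le C^2/(4j^2)$. So the right side of (11) is at most
$$1-\frac{V_j}{2T_j}+Cj^{-7/6}\le\frac{A_j}{A_{j-1}}\exp(Cj^{-7/6}).$$
By (8), the bound (10) holds with $C_j=C_{j-1}\exp(Cj^{-7/6})$. These constants are bounded. Together with Proposition 4, this proves (2). ∎

### B.3 Proof of (3)

**The summed curve.** Let $K=\sum_iK_i$. Since $K''\asymp k$ near $\lambda$, there is $s=\lambda+O(1/k)$ with $K'(s)=\epsilon+1$. The sum of independent supporting bits of the $K_i$ at $s$ is admissible for $K$, and its CGF is tangent to $K$ at $s$. Lemma 2(a) replaces this sum by a single bit with the same two properties.

Since $K(s)\ge ck$ and $\epsilon=O(k)$, the estimate (7) gives $a=\epsilon+1+o(1)$. Therefore
$$\delta_{\rm sum}(\epsilon)\ge p\,(1-e^{\epsilon-a})\ge c\,e^{K(s)-s\epsilon}\ge c\,\delta_{\rm MA}(\epsilon).$$

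**Non-adaptive composition.** Fix the mechanisms and a neighboring pair. The losses are independent, so $\mathbb E(1-e^{\epsilon-S})_+/\delta_{\rm MA}$ is the integral of $G_0(-\sum_jW_j)$ against the product of their measures $\nu$.

By Lemma 8, there is $\eta\in(0,1/2)$ such that $\Delta_0\le\eta$ forces the normalization of $\nu$ to have variance at least $V_j/2$. If at least half of the rounds have $\Delta_0>\eta$, the product has mass at most $(1-\eta)^{k/2}$.

Otherwise, apply the Berry–Esseen theorem to the rounds with $\Delta_0\le\eta$, conditionally on the rest. Every unit interval then has mass at most $C/\sqrt k$ for $\sum_jW_j$. Since $G_0(y)\le e^{-\lambda|y|}$, the integral is $O(k^{-1/2})$ in both cases.

For the lower bound, play the supporting bits at $\lambda$, so that each $\nu$ is a centered probability measure. Some curve, with supporting bit $(a,b)$, occurs in at least $ck$ rounds. With probability at least $1/2$, the other rounds contribute at most $C\sqrt k$ in absolute value. Given any such contribution, the de Moivre–Laplace local limit theorem places $\sum_jW_j$ in $[1,1+a+b]$ with probability at least $c/\sqrt k$. On that event $G_0(-\sum_jW_j)\ge c$. ∎

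## C Proof of Theorem 5

**The two extreme variances.** Let $\mu>0$ be the largest mean of an admissible loss. Among admissible losses of mean $\mu$, let $Z_+$ have the largest variance, and call this variance $\sigma_+^2$. Both maxima exist by compactness. Let $Z_-$ be the bit with values $\pm r$, which has mean $\mu$ and variance $\sigma_-^2$. We claim that $Z_-$ is admissible and has the smallest variance among admissible losses of mean $\mu$.

Let $f(z)=z^2$, or $f(z)=e^{sz}$ with $s>0$. By (F1), some $u(z)=c_1+c_2z+(c_3+c_4z)e^{-z}$ matches $f$ and $f'$ at $\pm r$, and these two double zeros account for all zeros of $f-u$. Since $f-u$ is positive near $+\infty$, it is nonnegative everywhere. Letting $z\to-\infty$ shows that $c_4\ge0$.

Now let $Z$ be admissible with mean $\mu$. The loss of the reversed pair is also admissible, and its mean is $-\mathbb E[Ze^{-Z}]$. So $\mathbb E[Ze^{-Z}]\ge-\mu$, and
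$$\mathbb Ef(Z)\ge c_1+c_2\mu+c_3-c_4\mu=\mathbb Ef(Z_-).$$
This proves the claim, because $Z_-$ is unchanged by reversal.

For a general admissible $Z$, put $d=\mu-\mathbb EZ\ge0$. For every $\eta>0$ there is $C_\eta$ with
$$\sigma_-^2-\eta-C_\eta d\ \le\ \mathbb E(Z-\mu)^2\ \le\ \sigma_+^2+\eta+C_\eta d.\tag{12}$$
Indeed, the laws whose second moment about $\mu$ lies outside $(\sigma_-^2-\eta,\sigma_+^2+\eta)$ form a compact set on which $d>0$, and that moment is bounded. Combining (12) with the uniform expansion
$$\mathbb Ee^{s(Z-\mu)}=1-sd+\tfrac12s^2\,\mathbb E(Z-\mu)^2+O(s^3)$$
and with tightness gives $K(s)=\mu s+\frac12\sigma_+^2s^2+o(s^2)$.

**Adaptive composition.** Let $\sigma(x)=\sigma_+$ for $x\ge0$ and $\sigma(x)=\sigma_-$ for $x<0$. Define
$$F(x)=\frac{2}{\sqrt{2\pi}\,(\sigma_++\sigma_-)}\int_x^\infty e^{-u^2/(2\sigma(u)^2)}\,du,\qquad U(n,y)=F(y/\sqrt n).$$
The function $F$ decreases from $1$ to $0$, has a Lipschitz second derivative, and equals the claimed limit for $x>0$. Moreover, $U_{yy}$ has the sign of $y$, and $U_n=\frac12\sigma(y)^2U_{yy}$. Taylor's theorem gives, uniformly in $y$ and admissible $Z$,
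$$\mathbb EU(n,y-Z+\mu)-U(n+1,y)=-d|U_y|+\tfrac12\big(\mathbb E(Z-\mu)^2-\sigma(y)^2\big)U_{yy}+O(n^{-3/2}).$$

By (12), the right side is at most $-d|U_y|+(\eta+C_\eta d)|U_{yy}|+O(n^{-3/2})$. We have $|U_{yy}|\le C/n$ and $|U_{yy}|\le C|y||U_y|/n$. So $C_\eta|U_{yy}|\le|U_y|$ unless $|y|\ge c_\eta n$, in which case $U_{yy}$ is exponentially small in $n$. As $\eta$ is arbitrary, the right side is at most $o(1/n)$, uniformly. It equals $O(n^{-3/2})$ for the strategy that plays $Z_+$ when $y\ge0$ and $Z_-$ when $y<0$.

Fix $\beta>0$ and sum these estimates over the $k$ rounds, as the time parameter decreases from $(1+\beta)k$ to $\beta k$. With $S$ the total loss, we get for every real $x$
$$\sup\ \mathbb E\,F\Big(\frac{k\mu+x\sqrt k-S}{\sqrt{\beta k}}\Big)\to F\Big(\frac x{\sqrt{1+\beta}}\Big),\tag{13}$$
where the supremum is over adaptive compositions. For $h>0$ and all $y$,
$$F\Big(\frac{y+h\sqrt k}{\sqrt{\beta k}}\Big)-F\Big(\frac h{2\sqrt\beta}\Big)-e^{-h\sqrt k/2}\ \le\ (1-e^y)_+\ \le\ F\Big(\frac{y-h\sqrt k}{\sqrt{\beta k}}\Big)+1-F\Big(-\frac h{\sqrt\beta}\Big).$$
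Put $y=k\mu+x\sqrt k-S$ and apply (13) at $x\pm h$. Letting $\beta\to0$ and then $h\to0$ proves $\delta_{\rm ad}\to F(x)$.

**The summed curve.** The upper bound is (1) at order $x/(\sigma_+^2\sqrt k)$. For the lower bound, take $x'>x$ and $s=x'/(\sigma_+^2\sqrt k)$. Apply Lemma 2(a), at order $s$, to a sum of $k$ independent copies of $Z_+$. The resulting bit is admissible for $kK$ and satisfies
$$B(s)=k\mu s+\frac{x'^2}{2\sigma_+^2}+o(1),\qquad B'(s)=k\mu+x'\sqrt k+O(1).$$
Since $B(s)\asymp\sqrt k$, the estimate (7) gives $a=B'(s)+o(1)$ and $p\ge e^{-x'^2/(2\sigma_+^2)}-o(1)$. At $\epsilon=k\mu+x\sqrt k$ we have $a-\epsilon\to\infty$, so $\delta_{\rm sum}(\epsilon)\ge p-o(1)$. Letting $x'\downarrow x$ completes the proof. ∎
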